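# Reversible Markov decision processes on Borel spaces and their excursions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anantharam determined the Markov decision processes with finitely many states and actions that are irreducible and reversible under every stationary strategy. We remove both finiteness and irreducibility. Let the state and action spaces be standard Borel, and suppose that each deterministic stationary strategy has a stationary distribution in a fixed measure class. We show that all strategies are reversible in that class iff one deterministic strategy is and, at almost every state, each action only reweights the excursions of that one chain. The weight must be constant outside a family of excursions of finite mean length. No densities or continuity are assumed. A second theorem needs only one stationary regime that is irreducible or has a spectral gap, and characterizes reversibility of all the regimes it dominates. This settles the case of countably many states and actions with no further hypothesis.

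## 1 Introduction

Cogill and Peng [3] introduced Markov decision processes (MDPs) that are reversible under every stationary strategy, with the design of Metropolis-Hastings algorithms as an application. Anantharam [2, Thm. 2] found all such MDPs when the state and action spaces are finite and every strategy is irreducible. His answer is that an action can only rescale the transitions from a state into each block of the transition graph. We know of no extension of this characterization beyond finite irreducible models.

We prove one for arbitrary standard Borel state and action spaces. Theorem 1 assumes only that every deterministic strategy has a stationary distribution in a given measure class, and it contains [2, Thm. 2]. Theorem 2 instead assumes that one strategy has a stationary distribution and is irreducible or has a spectral gap. It applies to the stationary regimes dominated by that one. In particular, actions may close off transitions, and other strategies may be multichain or transient.

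The proof in [2] compares two strategies that differ at one state. We start from the same idea, but a single state now typically has measure zero. The answer also changes. A finite tree places no restriction on the actions [2, Lemma 3], whereas a measurable forest can force every action to be a time change. Roughly, all the infinite branches at a state behave as one block. Proving this is the main work of the paper.

## 2 Setup

The state space $\mathcal X$ and the action space $\mathcal U$ are nonempty standard Borel spaces. All sets, functions and kernels are Borel unless stated otherwise. The MDP is given by a probability kernel $p(dy|x,u)$. Rewards play no role until Section 5.

A *strategy* is a probability kernel $\mu(du|x)$. It gives the transition kernel
$$P_\mu(x,dy):=\int p(dy|x,u)\,\mu(du|x).$$
Deterministic strategies are written $\bar\mu:\mathcal X\to\mathcal U$. A probability measure $\nu$ is *stationary* for a transition kernel $Q$ if $\nu Q=\nu$. It is *reversible* for $Q$ if $\nu(dx)Q(x,dy)$ is a symmetric measure on $\mathcal X^2$. When $Q=P_\mu$ we call $(\mu,\nu)$ a *stationary pair* or a *reversible pair*, respectively.

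Fix a nonzero $\sigma$-finite measure $\lambda$ on $\mathcal X$. The MDP is *stable* if every deterministic strategy has a stationary distribution equivalent to $\lambda$. It is a *reversible Markov decision problem* (RMDP) if every deterministic strategy has a reversible distribution equivalent to $\lambda$. Uniqueness is not required. The finite irreducible models of [2] are stable for counting measure, and for them the definition agrees with the one used there, by [2, Lemma 1].

We compare all actions with one reference kernel $P$, which has a stationary distribution $\pi$. Let $\mathbb P_x$ and $\mathbb E_x$ refer to the chain $(X_n)$ with kernel $P$ started at $x$, and let
$$\tau:=\inf\{n\ge1:X_n=X_0\}\le\infty .$$
The *excursion* from $x$ is $(X_n:1\le n<\tau)$.

We call $P$ *$\pi$-irreducible* if there is a set of full $\pi$-measure from each point of which every set of positive $\pi$-measure is reached with positive probability. It has a *spectral gap* if $I-P$ has a bounded inverse on the mean-zero subspace $L^2_0(\pi)$.

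## 3 Initial results

The following notion takes the place of the block structure.

**Definition 1.** A probability measure $q$ on $\mathcal X$ is an *excursion reweighting* of $P$ at $x$ if there are $w:\mathcal X\to[0,\infty)$ and $\rho\in[0,\infty)$ such that

- (E1) $q(dy)=w(y)P(x,dy)$ on $\mathcal X\setminus\{x\}$;
- (E2) $\mathbb P_x$-a.s., $w(X_n)=w(X_1)$ for all $1\le n<\tau$;
- (E3) $\mathbb E_x[\tau;\,w(X_1)\ne\rho]<\infty$.

It is *strict* if $w$ can be taken strictly positive.

A finite mixture of excursion reweightings at $x$ is again one, as is seen by mixing the functions $w$ and the constants $\rho$.

**Example 1.** (a) Let $\mathcal X$ be countable and $\pi$ reversible for $P$. Let $G$ be the graph on $\{\pi>0\}$ that joins distinct $x,y$ when $P(x,y)>0$. For a vertex $x$ we have $\mathbb E_x\tau<\infty$, so (E3) is automatic. Condition (E2) says that $w$ is constant on each component of $G-x$ containing a neighbor of $x$. Two neighbors lie in the same component iff their edges to $x$ lie in the same block, that is, the same maximal connected subgraph without a cutvertex. So $q$ is an excursion reweighting iff it is carried by $x$ and its neighbors and, for each block $B\ni x$, there is $\theta(B)\ge0$ with
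$$q(y)=\theta(B)P(x,y),\qquad y\in B\setminus\{x\}.\tag{1}$$

(b) Suppose that $P(x,\{y\})=0$ whenever $y\neq x$. This holds for any Metropolis-Hastings kernel with atomless proposals, including singular ones that update one coordinate at a time. The chain a.s. never returns to its starting point after leaving it. Hence $q$ is an excursion reweighting at $x$ iff it is a multiple of $P(x,\cdot)$ on $\mathcal X\setminus\{x\}$.

(c) Let $\mathcal X=\mathbb R^d\times\{0,1,2\}$. From $(z,0)$ the chain chooses uniformly among three moves: to $(z,1)$, to $(z,2)$, or a step as in (b) within $\mathbb R^d\times\{0\}$. From $(z,1)$ and $(z,2)$ it returns to $(z,0)$. At $(z,0)$ the three moves can be weighted separately. Thus cutvertices matter even when every state has measure zero. ∎

The weights can always be chosen measurably. This is proved in Appendix A.

**Lemma 1.** *The set $\mathcal R$ of pairs $(x,q)$ such that $q$ is an excursion reweighting of $P$ at $x$ is Borel, as is the subset $\mathcal R_+$ of strict ones. On $\mathcal R$ one can choose $w(y)$ and $\rho$ as Borel functions of $(x,q,y)$ and $(x,q)$.* ∎

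The next lemma shows that reweighting excursions cannot create a stationary current. Its proof is in Appendix C.

**Lemma 2.** *Let $\pi$ be reversible for $P$. Let $Q,Q_1,Q_2,\dots$ be transition kernels such that, for $\pi$-a.e. $x$, each $Q_k(x,\cdot)$ is an excursion reweighting of $P$ at $x$ and $Q_k(x,\cdot)\to Q(x,\cdot)$ in total variation. Then every stationary distribution $\nu\ll\pi$ of $Q$ is reversible.* ∎

The converse is the central step, and is proved in Appendix D. For $A\subseteq\mathcal X$, let $Q_A(x,\cdot)$ equal $Q(x,\cdot)$ for $x\in A$ and $P(x,\cdot)$ for $x\notin A$.

**Lemma 3.** *Let $\pi$ be reversible for $P$, and let $Q$ be a transition kernel. Suppose that, for every $A$, the kernel $Q_A$ has a reversible distribution equivalent to $\pi$. Then $Q(x,\cdot)$ is a strict excursion reweighting of $P$ at $x$ for $\pi$-a.e. $x$.* ∎

To apply Lemma 3 without stability we use a routine perturbation statement, proved in Appendix E.

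**Lemma 4.** *Suppose that $P$ is $\pi$-irreducible or has a spectral gap. Then there are $\eta\in(0,1)$ and sets $S_1,S_2,\dots$ covering $\pi$-almost all of $\mathcal X$ with the following property. Every transition kernel $Q$ that satisfies $(1-\eta)P\le Q\le(1+\eta)P$, and agrees with $P$ at all states outside some $S_i$, has a stationary distribution equivalent to $\pi$. With a spectral gap one can take $S_1=\mathcal X$.* ∎

Condition (E3) is invisible in finite models, but it is needed in general.

**Example 2.** Let the free group $F_2$ on generators $a,b$ act by shifts on $\mathcal X=\{0,1\}^{F_2}$, and let $\lambda=\pi$ be the fair coin measure. Action $0$ applies one of $a,a^{-1},b,b^{-1}$ chosen uniformly, and defines $P$. Action $1$ uses the probabilities $\frac{1+\eta}4,\frac{1-\eta}4,\frac14,\frac14$.

The group permutes the nonconstant Walsh functions freely, so $P$ has norm $\sqrt3/2$ on $L_0^2(\pi)$ by Kesten's theorem [5]. By Lemma 4 the MDP is stable for small $\eta>0$. The transition graph on almost every orbit is a $4$-regular tree, so both actions satisfy (E1) and (E2) almost everywhere. Yet when action $1$ is used everywhere, $\lambda$ is stationary and not reversible. ∎

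## 4 A characterization on Borel spaces

We can now state the main result. Every RMDP is stable by definition, so the theorem describes all RMDPs. The proof is in Appendix F.

**Theorem 1.** *Consider a stable MDP with standard Borel state and action spaces. Fix any deterministic strategy $\bar\mu_0$ and any stationary distribution $\pi$ of $P:=P_{\bar\mu_0}$ that is equivalent to $\lambda$. The following are equivalent.*

*(a) The MDP is an RMDP.*

*(b) Every stationary pair $(\mu,\nu)$ with $\nu\ll\lambda$ is reversible, where $\mu$ may be randomized.*

*(c) $\pi$ is reversible for $P$ and, for all $x$ outside one $\lambda$-null set and all $u\in\mathcal U$, the measure $p(\cdot|x,u)$ is a strict excursion reweighting of $P$ at $x$.* ∎

For a finite irreducible model, (c) is (1) with positive coefficients $\theta(x,u,B)$. Restrict $P$ to a block $B$, delete the diagonal and normalize the rows. This gives the reversible matrix $P^{(0)}(B)$ of [2], and (1) becomes the formula in [2, Thm. 2].

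At the other extreme, Example 1(b) gives the following counterpart of [2, Thm. 1]. It needs no connectivity assumption.

**Corollary 1.** *In the setting of Theorem 1, suppose that $P(x,\{y\})=0$ whenever $y\ne x$. Then the MDP is an RMDP iff $\pi$ is reversible for $P$ and there is $\rho:\mathcal X\times\mathcal U\to(0,\infty)$ such that, for $\lambda$-a.e. $x$ and all $u$,*
$$p(dy|x,u)=\rho(x,u)P(x,dy)\quad\text{on }\mathcal X\setminus\{x\}.\tag{2}$$
∎

We next drop stability. Given a strategy $\mu_0$ and $V\subseteq\mathcal U$ with $\mu_0(V|x)>0$, write
$$p(\cdot|x,V):=\frac1{\mu_0(V|x)}\int_Vp(\cdot|x,u)\,\mu_0(du|x).$$
The following theorem and its corollary are proved in Appendix G.

**Theorem 2.** *Consider any MDP with standard Borel state and action spaces. Let $(\mu_0,\pi)$ be a stationary pair such that $P:=P_{\mu_0}$ is $\pi$-irreducible or has a spectral gap. The following are equivalent.*

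*(a) Every stationary pair $(\mu,\nu)$ with $\nu(dx)\mu(du|x)\ll\pi(dx)\mu_0(du|x)$ is reversible.*

*(b) $\pi$ is reversible for $P$ and, for each $V\subseteq\mathcal U$ and $\pi$-a.e. $x$ with $\mu_0(V|x)>0$, the measure $p(\cdot|x,V)$ is an excursion reweighting of $P$ at $x$.*

*If $\mathcal U$ is countable, it suffices in (b) to consider singletons $V$.* ∎

If $\mathcal U$ is countable and $\mu_0$ gives every action positive probability, then (a) concerns all stationary pairs with $\nu\ll\pi$.

Suppose now that $\mathcal X$ and $\mathcal U$ are both countable and that some stationary pair exists, since otherwise there is nothing to characterize. Call $(x,u)$ *essential* if $\nu(x)\mu(u|x)>0$ for some stationary pair $(\mu,\nu)$. The measures $\nu(x)\mu(u|x)$ are closed under countable mixtures. So there is a stationary pair $(\mu_0,\pi)$ that charges exactly the essential $(x,u)$. Put $P:=P_{\mu_0}$.

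**Corollary 2.** *For such a countable MDP, every stationary pair is reversible iff $\pi$ is reversible for $P$ and, for every essential $(x,u)$, the measure $q=p(\cdot|x,u)$ has the form (1) with coefficients $\theta(x,u,B)\ge0$.* ∎

The hypothesis on $P$ in Theorem 2 cannot be weakened to ergodicity.

**Example 3.** Let $\mathcal X=\mathbb R/\mathbb Z$, let $\pi$ be Lebesgue measure, and let $\alpha$ be irrational. Action $1$ sends $x$ to $-x$, action $2$ sends $x$ to $\alpha-x$, and $\mu_0$ chooses between them uniformly. The two maps compose to an irrational rotation, so $P$ is ergodic. From almost every $x$ the chain is simple random walk on a two-sided infinite path. Excursions on both sides have infinite mean length, so neither action satisfies (E3).

Nevertheless, (a) of Theorem 2 holds. Let $f_u(x)$ be the density of $\nu(dx)\mu(u|x)$ for a stationary pair with $\nu\ll\pi$. Stationarity says that
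$$j(x):=f_1(x)-f_1(-x)=f_2(\alpha-x)-f_2(x)\quad\text{a.e.}$$
Thus $j(-x)=-j(x)=j(\alpha-x)$. It follows that $j$ is invariant under rotation by $\alpha$, hence constant, and hence zero because it is odd. This is detailed balance. ∎

The graph in Example 3 is a familiar variant of one due to Laczkovich [7]. Measurable graphs with few circulations are studied by Kun and Tóth [6]. We do not characterize the models that fall outside both theorems.

## 5 Policy improvement

Once Theorem 1 is available, the improvement rule of [3, Thm. 4.2] and [2, Thms. 3 and 4] extends by essentially the computation given in [2].

Consider an RMDP with a bounded reward $r(x,u)$. Assume that each deterministic $\bar\mu$ has only one stationary distribution $\pi_{\bar\mu}\ll\lambda$, and let $\beta(\bar\mu):=\int r(x,\bar\mu(x))\,\pi_{\bar\mu}(dx)$. With $P$ as in Theorem 1, let $\mathcal X^\circ$ be a set of states $x$ at which $P(x,\{x\})<1$ and every excursion reweighting is a multiple of $P(x,\cdot)$ off $x$. Put $\kappa(x,u):=1-p(\{x\}|x,u)$. By Theorem 1 this is positive for a.e. $x\in\mathcal X^\circ$ and all $u$. The next result is proved in Appendix H.

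**Theorem 3.** *Under these assumptions, fix $\bar\mu$ and put $I(x,u):=(r(x,u)-\beta(\bar\mu))/\kappa(x,u)$. Suppose that $\bar\mu'=\bar\mu$ outside $\mathcal X^\circ$, and that $I(x,\bar\mu'(x))\ge I(x,\bar\mu(x))$ for $\lambda$-a.e. $x\in\mathcal X^\circ$, strictly on a set of positive measure. Then $\beta(\bar\mu')>\beta(\bar\mu)$. If $\mathcal X^\circ$ has full measure and no such $\bar\mu'$ exists, then $\bar\mu$ maximizes $\beta$ over deterministic strategies.* ∎

## Appendix A. Proof of Lemma 1

Define finite measures, depending measurably on $(x,q)$, by
$$\Lambda_{x,q}(A):=\sum_{n\ge0}2^{-n}\int q(dy)\,\mathbb P_y(X_n\in A;\ X_0,\dots,X_n\ne x).$$
Put $\Lambda_x:=\Lambda_{x,P(x,\cdot)}=\sum_{n\ge1}2^{1-n}\mathbb P_x(X_n\in\cdot\,,\,n<\tau)$. Taking limits of ratios over refining finite partitions gives a jointly Borel density $w_*(x,q,y)\in[0,\infty)$ of the absolutely continuous part of $\Lambda_{x,q}$ with respect to $\Lambda_x$.

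If $w$ satisfies (E1) and (E2), then $\Lambda_{x,q}=w\Lambda_x$, so $w=w_*(x,q,\cdot)$ $\Lambda_x$-a.e. None of (E1)–(E3) is affected by changing $w$ on a $\Lambda_x$-null set. Hence $(x,q)\in\mathcal R$ iff they hold for $w_*(x,q,\cdot)$ and some $\rho$.

If $\mathbb E_x\tau=\infty$, at most one $\rho$ satisfies (E3). If $\mathbb E_x\tau<\infty$, every $\rho$ does, and we require $\rho=1$. The admissible triples $(x,q,\rho)$ then form a Borel set that projects injectively onto $\mathcal R$. By the Lusin-Souslin theorem, $\mathcal R$ is Borel and $\rho$ is a Borel function on it. Finally, $\mathcal R_+$ is the part of $\mathcal R$ where $w_*(x,q,\cdot)>0$ $\Lambda_x$-a.e. ∎

## Appendix B. Two facts about the stationary path

In Appendices B–D, $\pi$ is reversible for $P$ and $M(dx,dy):=\pi(dx)P(x,dy)$. We write $\mathbb P$ and $\mathbb E$ for the stationary chain $(X_n:n\in\mathbb Z)$, whose law is invariant under shifts and time reversal. Let $R:=\{X_n:n\in\mathbb Z\}$ be its range. Sums over $R$ count each state once.

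Call $s:\mathcal X^2\to\mathbb R$ *excursion-constant* if $s(x,\cdot)$ satisfies (E2) at $x$ for $\pi$-a.e. $x$. For such $s$, almost surely,
$$s(z,X_n)=s(z,X_{n+1})\quad\text{for all }n\in\mathbb Z\text{ and }z\in R\setminus\{X_n,X_{n+1}\}.\tag{3}$$
Indeed, if $z$ is visited before time $n$, apply (E2) at the last such visit. Otherwise do the same for the reversed path.

The second fact uses a mass transport argument, in the sense of [1], along the path.

**Lemma 5.** *Let $s\ge0$ be excursion-constant and zero on the diagonal, with $\mathbb P(\tau=\infty,\ s(X_0,X_1)>0)=0$. Then there is $H:\mathcal X\to[0,\infty]$ such that*
$$H(X_n)=\sum_{z\in R}s(z,X_n)\quad\text{a.s., for all }n,\tag{4}$$
$$\int_AH\,d\pi=\mathbb E\sum_{1\le n<\tau}1_A(X_n)\,s(X_0,X_n)\quad\text{for all }A\subseteq\mathcal X.\tag{5}$$

*Proof.* Let $R^-:=\{X_n:n\le0\}$ and $R^+:=\{X_n:n\ge0\}$. Suppose that $z\in R^-$ and $s(z,X_0)>0$. Then at time $0$ the path is in an excursion from $z$ on which $s(z,\cdot)>0$. By hypothesis this excursion ends, so $z\in R^+$. By time reversal the same holds with $R^-$ and $R^+$ exchanged.

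Hence the sums of $s(z,X_0)$ over $R$, $R^-$ and $R^+$ agree a.s. The last two are conditionally independent given $X_0$, so their common value is a.s. a function $H(X_0)$. Stationarity gives (4). For (5), index each $z\in R^-\setminus\{X_0\}$ by the time $-n$ of its last visit before $0$, and shift the $n$th term by $n$. ∎

## Appendix C. Proof of Lemma 2

Call $J\in L^1(M)$ a *circulation* if $J(x,y)=-J(y,x)$ and $\int J(x,y)\varphi(x)\,dM=0$ for all bounded $\varphi$. Circulations are orthogonal to gradients of bounded functions; see Lovász [8] for the general theory. We need the following extension.

**Claim.** Let $s$ be bounded and excursion-constant. Suppose that there is a bounded function $a$ with $m(x):=\mathbb E_x[\tau;\,s(x,X_1)\ne a(x)]<\infty$ for $\pi$-a.e. $x$. Then, for every circulation $J$,
$$\int Js\,dM=0.\tag{6}$$

Subtracting $a(x)$ from $s$ and then setting $s(x,x)=0$ does not change the integral. By dominated convergence we may multiply $s$ by $1\{m(x)\le j\}$, and we may treat positive and negative parts separately. Lemma 5 then applies, and (5) gives $\int H\,d\pi\le j\|s\|_\infty$. By (3) and (4),
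$$H(y)-H(x)=s(x,y)-s(y,x)\quad M\text{-a.e.}$$
For $H_k:=\min(H,k)$ we have $\int J(x,y)(H_k(y)-H_k(x))\,dM=0$, and $|H_k(y)-H_k(x)|\le\|s\|_\infty$ a.e. Letting $k\to\infty$ and using the antisymmetry of $J$ proves (6).

We finish with a bounded version of the classical entropy production argument [11]. By Lemma 1, choose jointly Borel weights $w_k(x,y)$ and constants $\rho_k(x)$ for $Q_k$, with $w_k(x,x)=0$. The measures $w_kM$ converge in total variation to the off-diagonal part of $\pi(dx)Q(x,dy)$. That part is therefore $wM$ for some $w$, and $w_k\to w$ $M$-a.e. along a subsequence.

Let $\nu=g\pi$ be stationary for $Q$, and put $F(x,y):=g(x)w(x,y)$. Then $FM$ is the off-diagonal part of $\nu(dx)Q(x,dy)$, so its two marginals agree. Since $M$ is symmetric, $J(x,y):=F(x,y)-F(y,x)$ is a circulation.

Put $\phi(t):=t/(1+t)$. The Claim applies to $s(x,y)=\phi(g(x)w_k(x,y))$ with $a=\phi(g\rho_k)$. Passing to the limit gives $\int J\phi(F)\,dM=0$, and therefore
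$$\int\big(F(x,y)-F(y,x)\big)\big(\phi(F(x,y))-\phi(F(y,x))\big)\,dM=0 .$$
Since $\phi$ is strictly increasing, $F$ is symmetric $M$-a.e. Thus $\nu$ is reversible. ∎

## Appendix D. Proof of Lemma 3

Let $g_A\pi$ be a reversible distribution of $Q_A$, with $0<g_A<\infty$ everywhere. Fix refining finite partitions $\mathcal P_k$ of $\mathcal X$ that together separate points. Let $A_k(x)$ be the cell of $\mathcal P_k$ containing $x$.

**Step 1: conditions (E1) and (E2).** On $A\times(\mathcal X\setminus A)$, detailed balance for $Q_A$ and for $P$ gives
$$g_A(x)\,\pi(dx)Q(x,dy)=g_A(y)\,M(dx,dy).$$
As $A$ runs over the countably many cells, these rectangles cover the complement of the diagonal. So $\pi(dx)Q(x,dy)=v(x,y)M(dx,dy)$ off the diagonal, for some $v:\mathcal X^2\to(0,\infty)$. For an arbitrary $A$, detailed balance now reads
$$g_A(x)\,v(x,y)^{1_A(x)}=g_A(y)\,v(y,x)^{1_A(y)}\quad\text{for $M$-a.e. }(x,y)\text{ with }x\ne y.\tag{7}$$

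Define
$$w(x,y):=\lim_{k\to\infty}\frac{g_{A_k(x)}(y)}{g_{A_k(x)}(x)}$$
when the limit exists in $(0,\infty)$, and $w(x,y):=1$ otherwise. Note that $w(x,x)=1$.

Almost surely, (7) holds for all cells $A$ and all jumps of the path. Suppose that $1\le n<\tau$. For large $k$ the cell $A=A_k(X_0)$ contains none of $X_1,\dots,X_n$, so
$$g_A(X_n)=g_A(X_1)=g_A(X_0)\,v(X_0,X_1).$$
Hence $w(X_0,X_n)=v(X_0,X_1)$. Thus $w=v$ $M$-a.e. off the diagonal, and $w(x,\cdot)$ satisfies (E1) and (E2) for $\pi$-a.e. $x$. It remains to prove (E3).

**Step 2: a bound that is uniform along the path.** Put
$$\ell:=\log w,\qquad R_n:=\{X_0,\dots,X_n\},\qquad d_n(z):=\ell(z,X_n)-\ell(z,X_0).$$
By (7), (3) and $\ell(z,z)=0$, for $0\le i<n$ we have a.s.
$$\log g_A(X_{i+1})-\log g_A(X_i)=\sum_{z\in R_n\cap A}\big(\ell(z,X_{i+1})-\ell(z,X_i)\big).$$
Summing over $i$ gives, for every $A$,
$$S_n(A):=\sum_{z\in R_n\cap A}d_n(z)=\log g_A(X_n)-\log g_A(X_0)\quad\text{a.s.}\tag{8}$$

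We claim that for each $\epsilon>0$ there are $K<\infty$ and a set $Y$ with $\pi(Y)\ge1-8\epsilon$ such that, for all $n$,
$$\sum_{z\in R_n}\min(d_n(z)^2,1)\le K\quad\text{a.s. on }\{X_0\in Y,\ X_n\in Y\}.\tag{9}$$
The proof combines the Baire category argument of the Vitali-Hahn-Saks theorem with a random choice of $A$.

The Borel sets modulo $\pi$-null sets form a complete metric space under $\pi(A\triangle A')$. For an integer $j\geq1$, let $\mathcal F_j$ consist of the $A$ for which some $f:\mathcal X\to[0,1]$ with $\int f\,d\pi\le\epsilon$ satisfies
$$1\{|S_n(A)|>j\}\le f(X_0)+f(X_n)\quad\text{a.s., for all }n .$$
By (8), every $A$ lies in some $\mathcal F_j$: take $f=1\{|\log g_A|>j/2\}$ with $j$ large.

Each $\mathcal F_j$ is closed. To see this, let $A_i\to A$ with $A_i\in\mathcal F_j$, and let $f_i$ be the associated functions. Along a subsequence, $f_i\to f$ weakly in $L^2(\pi)$. Then $f_i(X_0)+f_i(X_n)\to f(X_0)+f(X_n)$ weakly in $L^2(\mathbb P)$. Also $\mathbb P(S_n(A_i)\ne S_n(A))\le(n+1)\pi(A_i\triangle A)\to0$. So the inequality passes to the limit.

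By Baire's theorem some $\mathcal F_j$ contains an open ball, with center $A_*$ and radius $\delta\le1$. We have $S_n(A)=S_n(A_*\cup A)-S_n(A_*\setminus A)$. Hence, whenever $\pi(A)<\delta$, there is $f_A:\mathcal X\to[0,2]$ with $\int f_A\,d\pi\le2\epsilon$ and
$$1\{|S_n(A)|>2j\}\le f_A(X_0)+f_A(X_n)\quad\text{a.s., for all }n.\tag{10}$$

We now use the Kolmogorov-Rogozin inequality [4]. Write $\mathcal Q(\xi;l):=\sup_t\Pr(t\le\xi\le t+l)$. For independent real random variables $\xi_i$ and $0<l_i\le L$, it states that
$$\mathcal Q\Big(\sum_i\xi_i;L\Big)\le CL\Big(\sum_il_i^2\big(1-\mathcal Q(\xi_i;l_i)\big)\Big)^{-1/2},$$
where $C$ is an absolute constant. Let $b_i$ be independent Bernoulli variables with mean $\delta/4$, and let $t_i$ be finitely many nonzero reals. Take $\xi_i=b_it_i$, $l_i=\frac12\min(|t_i|,1)$ and $L=4j$, so that $\mathcal Q(\xi_i;l_i)=1-\delta/4$. We obtain $K=K(j,\delta)$ such that
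$$\sum_i\min(t_i^2,1)>K\quad\Longrightarrow\quad\Pr\Big(\Big|\sum_ib_it_i\Big|\le2j\Big)\le\frac14.\tag{11}$$

Let $A$ be a random union of cells of $\mathcal P_k$, each included independently with probability $\delta/4$. By Markov's inequality, $\Pr(\pi(A)\ge\delta)\le\frac14$. Let $\bar f_k$ be the mean of $f_A1\{\pi(A)<\delta\}$ over the finitely many choices of $A$. Let $E_n$ be the event that the sum in (9) exceeds $K$. If $E_n$ occurs and $\mathcal P_k$ separates the points of $R_n$, then (10) and (11) give
$$\bar f_k(X_0)+\bar f_k(X_n)\ge\tfrac12\quad\text{a.s.}$$
The separation holds for all large $k$. So a weak subsequential limit $\bar f\geq 0$ of $(\bar f_k)$ satisfies $\int\bar f\,d\pi\le2\epsilon$ and $\bar f(X_0)+\bar f(X_n)\ge\frac12$ a.s. on $E_n$, for all $n$. The set $Y:=\{\bar f<\frac14\}$ proves (9).

**Step 3: a candidate for $\rho$.** Suppose that the lemma fails. By Lemma 1 and Step 1 there is a set $D$ with $\pi(D)>0$ such that, for $x\in D$, the function $w(x,\cdot)$ satisfies (E2) but violates (E3) for every $\rho$. Choosing $\epsilon$ small and shrinking $D$, we may assume that $D\subseteq Y$. Put $s:=w/(1+w)$, so that $|s(z,X_n)-s(z,X_0)|\le\min(|d_n(z)|,1)$.

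We will find $a:D\to[0,1]$ with
$$\int_D\pi(dx)\,\mathbb E_x\sum_{0\le n<\tau}1_D(X_n)\big(s(x,X_n)-a(x)\big)^2\le K.\tag{12}$$
This is a version of the principle that bounded cocycles are coboundaries (compare [10]), which we prove directly.

Let $(Z_n)$ be the chain observed at its successive visits to $D$. By Poincaré recurrence it is defined for all $n$ from a.e. starting point in $D$. Reversing the stretches between visits shows that it satisfies detailed balance with respect to $\pi|_D$. Let $\sigma$ be its return time to $Z_0$. For $0<t<1$ put
$$G_x^t(\cdot):=\mathbb E_x\sum_{0\le n<\sigma}t^n1\{Z_n\in\cdot\},\qquad U_x^t:=\sum_{n\ge0}t^n\,\mathbb P_x(Z_n=x).$$
Decomposing at the last visit to $x$ gives $U_x^t\,G_x^t(D)=(1-t)^{-1}$.

Index each $z\in\{Z_0,\dots,Z_n\}$ by the times $i\le i'$ of its first and last visits in $[0,n]$. Condition on $Z_i=x$, reverse the path before time $i$, and use the Markov property at time $i'$. Writing $t^n=t^it^{i'-i}t^{n-i'}$, we get
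$$\begin{aligned}&\sum_{n\ge0}t^n\int_D\pi(dx)\,\mathbb E_x\sum_{z\in\{Z_0,\dots,Z_n\}}\big(s(z,Z_0)-s(z,Z_n)\big)^2\\&\qquad=\int_D\pi(dx)\,U_x^t\iint\big(s(x,y)-s(x,y')\big)^2G_x^t(dy)\,G_x^t(dy').\end{aligned}$$
By (9) the left side is at most $K/(1-t)$. Let $a_t(x)$ be the mean of $s(x,\cdot)$ under $G_x^t/G_x^t(D)$. The right side equals $2\Psi_t(a_t)/(1-t)$, where
$$\Psi_t(a):=\int_D\pi(dx)\int\big(s(x,y)-a(x)\big)^2G_x^t(dy).$$
Thus $\Psi_{t_0}(a_t)\le\Psi_t(a_t)\le K$ for $t_0\le t$.

Let $a$ be a weak limit of $a_t$ in $L^2(\pi|_D)$ along a sequence $t\uparrow1$. Each $\Psi_{t_0}$ is convex and continuous, hence weakly lower semicontinuous. So $\Psi_{t_0}(a)\le K$, and letting $t_0\uparrow1$ gives (12).

For $x\in D$ and $\gamma\ge0$ put
$$C_x(\gamma):=\{y\ne x:|s(x,y)-a(x)|>\gamma\},\qquad m_\gamma(x):=\mathbb E_x[\tau;\,X_1\in C_x(\gamma)].$$
Since (E3) fails for every $\rho$, we have $\mathbb E_x\tau=\infty$ and
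$$m_0(x)=\infty\quad\text{for all }x\in D.\tag{13}$$
Indeed, if $a(x)<1$, take $\rho=a(x)/(1-a(x))$. If $a(x)=1$, then $C_x(0)=\mathcal X\setminus\{x\}$. We will contradict (13).

By (3), for $z\in R\cap D$, membership in $C_z(\gamma)$ does not change along a stretch of the path that avoids $z$. This is used repeatedly below.

**Step 4: two states cannot face each other.** We show that, almost surely,
$$\text{there are no }x,z\in R\cap D\text{ with }z\in C_x(0)\text{ and }x\in C_z(0).\tag{14}$$

Fix $\gamma>0$. By (12), for a.e. $x\in D$, an excursion from $x$ visits $D\cap C_x(\gamma)$ a finite mean number of times. Since $\mathbb E_x\tau=\infty$, the number of excursions begun by time $n$ is $o(n)$ $\mathbb P_x$-a.s. By the strong law, $\{n\ge0:X_n\in D\cap C_x(\gamma)\}$ has density zero $\mathbb P_x$-a.s. (If some excursion is infinite, this set is finite.) By stationarity, $\mathbb P$-a.s. this holds for all $x\in R\cap D$ and all rational $\gamma>0$. On the other hand, by the ergodic theorem, $\{n\ge0:X_n\in D\}$ has positive density a.s. on $\{R\cap D\ne\emptyset\}$.

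Suppose that $x,z$ violate (14). Then $z\in C_x(\gamma)$ and $x\in C_z(\gamma)$ for some rational $\gamma>0$. Given $n$, take a time $k$ nearest to $n$ with $X_k\in\{x,z\}$, say $X_k=x$. The path between $k$ and $n$ avoids $z$, so $X_n\in C_z(\gamma)$. Hence $R\subseteq C_x(\gamma)\cup C_z(\gamma)$. The visits to $D$ then have density zero, a contradiction.

**Step 5: $m_\gamma<\infty$ a.e. on $D$ for each $\gamma>0$.** We use Kac's inequality $\int_A\mathbb E_x\tau_A\,\pi(dx)\le1$, where $\tau_A:=\inf\{n\ge1:X_n\in A\}$.

Apply Lemma 5 to the function $1\{x\in D,\ y\in C_x(\gamma)\}$. Its last hypothesis holds because an infinite excursion from $x\in D$ inside $C_x(\gamma)$ would visit $D$ infinitely often, by Poincaré recurrence, contrary to (12). We obtain
$$H(X_n)=\#\{z\in R\cap D:X_n\in C_z(\gamma)\}.$$
By (5) and (12), $\int_DH\,d\pi\le K/\gamma^2$. So the sets $D_i:=D\cap\{H=i\}$, $i=0,1,\dots$, cover almost all of $D$.

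Suppose that $X_0=x\in D_i$, $X_1\in C_x(\gamma)$ and $1\le n<\tau$. Let $z$ be counted in $H(X_0)$. Then $z\ne x$, and $z\notin C_x(\gamma)$ by (14). Hence $z\notin\{X_0,\dots,X_n\}$, and so $z$ is also counted in $H(X_n)$. In addition, $x$ is counted in $H(X_n)$ but not in $H(X_0)$. Thus $H(X_n)>i$.

It follows that $\tau\le\tau_{D_i}$ a.s. on $\{X_0\in D_i,\ X_1\in C_{X_0}(\gamma)\}$. Kac's inequality gives $\int_{D_i}m_\gamma\,d\pi\le1$ for each $i$.

**Step 6: the contradiction.** Fix $\gamma>0$ and $n\ge1$, and let
$$E:=\{X_0\in D,\ n<\tau,\ X_n\in D\cap C_{X_0}(\gamma)\}.$$
On $E$ we have $X_1\in C_{X_0}(\gamma)$, and $X_0\notin C_{X_n}(0)$ by (14). If also $X_{n+1}\in C_{X_n}(0)$, then the excursion from $X_n$ begun at time $n$ stays in $C_{X_n}(0)$. It therefore avoids $X_0$, and its return time is at most $\tau$. The Markov property at time $n$ and Step 5 give
$$\mathbb E_x[m_0(X_n);E]\le m_\gamma(x)<\infty\quad\text{for a.e. }x\in D.$$
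By (13) this forces $\mathbb P(E)=0$.

Now take the union over $n$ and rational $\gamma>0$. Almost surely, an excursion from $X_0\in D$ that enters $C_{X_0}(0)$ avoids $D$, and on that event $\tau\le\tau_D$. Kac's inequality gives $\int_Dm_0\,d\pi\le1$, contradicting (13). ∎

## Appendix E. Proof of Lemma 4

Suppose first that $P$ is $\pi$-irreducible. Restricting to an absorbing set of full measure, we may assume irreducibility from every state. A set $S$ is *small* if, for some $n\geq1$, the measures $P^n(x,\cdot)$, $x\in S$, dominate a common nonzero measure. We use these facts about irreducible chains from [9].

- The state space is a countable union of small sets (Prop. 5.2.4).
- If there is a stationary distribution, then almost all of the space is covered by countably many sets $S$ with $\sup_{x\in S}\mathbb E_x\tau_A<\infty$ for every $A$ of positive measure (Thm. 11.1.4).
- If $\sup_{x\in S}\mathbb E_x\tau_S<\infty$ for a small set $S$ of positive irreducibility measure, then there is a stationary distribution, and it is equivalent to a maximal irreducibility measure (Thms. 10.4.9 and 10.4.10).

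Intersecting the first two covers and discarding null sets gives small sets $S_i$ of positive measure with $\sup_{x\in S_i}\mathbb E_x\tau_{S_i}<\infty$. Take $\eta=\frac12$, and let $Q$ be as in the lemma. Since $Q\ge P/2$, it is $\pi$-irreducible and $S_i$ is small for it. Since $\pi Q\ll\pi$, the measure $\pi$ is a maximal irreducibility measure for $Q$. On a trip from $S_i$ back to $S_i$, only the first step under $Q$ differs from $P$. So the mean return time grows by a factor of at most $\frac32$, and the third fact applies.

Suppose next that $P$ has a spectral gap. The adjoint $Q^*$ on $L^2(\pi)$ preserves integrals, and $\|Q^*-P^*\|\le\eta$. So $I-Q^*$ is invertible on $L_0^2(\pi)$ once $\eta$ is small enough, depending only on $P$. Solve $(I-Q^*)h=Q^*1-1$ with $h\in L^2_0(\pi)$, and put $g:=|1+h|$. Then $g\ne0$ and $Q^*g\ge g$. The integrals agree, so $Q^*g=g$.

Let $N:=\{g=0\}$. From $g\ge(1-\eta)P^*g$ we get $P(x,N)=0$ for a.e. $x\notin N$. Thus $P1_N\le1_N$, with equality because the integrals agree. The spectral gap makes $1_N$ a.e. constant, so $\pi(N)=0$. Normalizing $g\pi$ finishes the proof. ∎

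## Appendix F. Proof of Theorem 1

Stability shows that (b) implies (a).

Assume (a). Then $P$ has a reversible distribution equivalent to $\pi$. Lemma 2, applied to that distribution with $Q=Q_k=P$, shows that $\pi$ is reversible too. Consider the Borel set
$$\{(x,u):(x,p(\cdot|x,u))\notin\mathcal R_+\}.$$
Its projection on $\mathcal X$ is analytic, hence $\pi$-measurable. Suppose that the projection is not null. The Jankov-von Neumann selection theorem gives a universally measurable selector, which is Borel after a change on a null set. So there is a deterministic strategy $\bar\mu$ with $(x,P_{\bar\mu}(x,\cdot))\notin\mathcal R_+$ on a set of positive measure. For $Q=P_{\bar\mu}$, every $Q_A$ is the kernel of a deterministic strategy. Thus (a) and Lemma 3 give a contradiction, which proves (c).

Assume (c), and let $\mu$ be a strategy. Choose $f:\mathcal X\times[0,1]\to\mathcal U$ such that $f(x,T)$ has law $\mu(\cdot|x)$ when $T$ is uniform. For independent uniform $T_1,T_2,\dots$ put
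$$Q_k(x,\cdot):=\frac1k\sum_{i=1}^kp(\cdot|x,f(x,T_i)).$$
Let $x$ lie outside the null set in (c). Then each $Q_k(x,\cdot)$ is an excursion reweighting. All the measures $p(\cdot|x,u)$ have densities in the separable Banach space $L^1(\delta_x+P(x,\cdot))$. By the strong law in that space, $Q_k(x,\cdot)\to P_\mu(x,\cdot)$ in total variation a.s. By Fubini's theorem, one realization of $(T_i)$ works for $\pi$-a.e. $x$. Lemma 2 now gives (b). ∎

## Appendix G. Proofs of Theorem 2 and Corollary 2

Assume (a). In particular $\pi$ is reversible for $P$. Take $\eta$ and the sets $S_i$ from Lemma 4. Fix $V$, put $b(x):=\mu_0(V|x)$, and define
$$\mu(du|x):=\big(1-\eta b(x)+\eta1_V(u)\big)\mu_0(du|x),\qquad Q:=P_\mu .$$
Then $(1-\eta)P\le Q\le(1+\eta)P$. For $A\subseteq S_i$, the kernel $Q_A$ comes from using $\mu$ on $A$ and $\mu_0$ elsewhere. It has a stationary distribution equivalent to $\pi$ by Lemma 4, and this is reversible by (a).

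Lemma 3, applied to each $Q_{S_i}$, shows that $Q(x,\cdot)$ is an excursion reweighting for a.e. $x$, say with data $(w,\rho)$. When $b=b(x)>0$,
$$Q(x,\cdot)=(1-\eta b)P(x,\cdot)+\eta b\,p(\cdot|x,V).$$
So $p(\cdot|x,V)$ satisfies (E1)–(E3) with data $(\psi\circ w,\psi(\rho))$, where $\psi(t):=(t-1+\eta b)^+/(\eta b)$. This proves (b).

Assume (b), and let $(\mu,\nu)$ be as in (a). Then $\nu\ll\pi$. After changing $\mu$ on a $\nu$-null set, $\mu(\cdot|x)\ll\mu_0(\cdot|x)$ for all $x$. Take refining finite partitions $\mathcal V_k$ that generate the Borel sets of $\mathcal U$, and put
$$Q_k(x,\cdot):=\sum_{V\in\mathcal V_k:\ \mu_0(V|x)>0}\mu(V|x)\,p(\cdot|x,V).$$
These are excursion reweightings for a.e. $x$. Martingale convergence in $L^1(\mu_0(\cdot|x))$ for the density of $\mu(\cdot|x)$ shows that $Q_k(x,\cdot)\to P_\mu(x,\cdot)$ in total variation. Lemma 2 gives (a).

If $\mathcal U=\{u_1,u_2,\dots\}$ and (b) is known only for singletons, use instead the mixture that gives $p(\cdot|x,u_i)$ the weight $\mu(u_i|x)$ for $i\le k$ and gives $P(x,\cdot)$ the remaining weight. This proves Theorem 2.

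For Corollary 2, the set $\{\pi>0\}$ is a disjoint union of closed positive recurrent classes of $P$. Each class is closed under the transitions of every essential $(x,u)$. So every stationary pair is a mixture of stationary pairs carried by single classes, and it is reversible iff they all are. Apply Theorem 2 with $\pi$ conditioned on each class, and use Example 1(a). ∎

## Appendix H. Proof of Theorem 3

Let $\bar\mu'$ be any deterministic strategy that agrees with $\bar\mu$ outside $\mathcal X^\circ$. Put $k(x):=\kappa(x,\bar\mu(x))/\kappa(x,\bar\mu'(x))$ on $\mathcal X^\circ$, and $k:=1$ elsewhere. By Theorem 1, $k(x)P_{\bar\mu'}(x,\cdot)=P_{\bar\mu}(x,\cdot)$ off $x$, for a.e. $x$.

Write $\pi_{\bar\mu'}=hk\,\pi_{\bar\mu}$ with $h>0$. Detailed balance for the two strategies gives $h(x)=h(y)$ for $\pi_{\bar\mu}(dx)P_{\bar\mu}(x,dy)$-a.e. $(x,y)$. So $\pi_{\bar\mu}$ conditioned on any non-null set $\{h>t\}$ is stationary for $\bar\mu$. By uniqueness, $h$ is a.e. constant. Since $r(x,\bar\mu(x))-\beta(\bar\mu)$ has mean zero under $\pi_{\bar\mu}$,
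$$\beta(\bar\mu')-\beta(\bar\mu)=h\int_{\mathcal X^\circ}\kappa(x,\bar\mu(x))\big(I(x,\bar\mu'(x))-I(x,\bar\mu(x))\big)\,\pi_{\bar\mu}(dx).$$
This proves the first assertion.

If $\mathcal X^\circ$ has full measure, the identity holds for every $\bar\mu'$. If some $\bar\mu'$ has $\beta(\bar\mu')>\beta(\bar\mu)$, then the integrand is positive on a set of positive measure. Switching from $\bar\mu$ to $\bar\mu'$ on that set alone gives an improvement of the stated kind. ∎
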